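# Probability of deriving an elementary expression: exact and approximate algorithms for grammars with generic shifts and coefficients

Claude

*Autonomous unpublished manuscript*

## Abstract

Primožič, Todorovski and Petković showed that the probability of deriving an expression with a probabilistic context-free grammar cannot be calculated in general. They asked which restrictions of the universal grammar admit an algorithm. We show that the four arithmetic operators, $\exp$ and $\sin$ can all be kept, with unlimited nesting, if generic constants appear in the right places. We assume rational rule probabilities, exclude the absolute value, and ignore removable singularities.

If every argument of $\exp$ and $\sin$ has a generic additive constant, then equivalence is decidable and the probability is computable to any precision. Suppose also that all constants are generic and every product has a generic coefficient. Then, for a fixed grammar with finite expected derivation length, $b$ digits of the probability of an expression $w$ can be calculated in time $f(w)\,b^{O(1)}$. If every divisor has a generic additive constant as well, the probability is an algebraic number that can be calculated exactly, with no assumption on derivation length.

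## 1. Introduction

Symbolic regression looks for a closed-form equation that explains a data set. One approach samples candidate strings from a probabilistic context-free grammar (PCFG) and fits their generic constants to the data [2]. Every occurrence of the symbol $c$ is fitted separately, so $c+c\cdot x$ and $c\cdot x+c+c\cdot x$ describe the same model. The chance of trying a model is therefore the total probability $P([w])$ of an equivalence class of strings, called an *expression*.

Primožič, Todorovski and Petković [1] introduced the problem of calculating $P([w])$. They derived its general undecidability from Richardson's theorem [3], and solved it for particular grammars of linear, polynomial and rational expressions. They asked for the most general restriction of the universal grammar that admits an algorithm, and singled out grammars with four operators and generic constants.

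In the grammars solved in [1], an expression is determined by one or two sets of monomials. With nested operations there is no such description, and arbitrarily deep strings can be equivalent to a short one. Existing systems find some equivalences by rewriting [4, 5]. Morales and Ekárt [6] obtain finitely many canonical forms by coarsening the equivalence and bounding the number of unary operators. Kronberger [7] detects redundant constants numerically from the rank of a Jacobian. None of these methods describes a whole equivalence class. The probability of a regular language under a PCFG is well studied [8], but using that theory requires an automaton for the class.

This article makes three contributions.

1. For *shifted* grammars, where the functions occur as $\exp(E+c)$ and $\sin(E+c)$, we decide equivalence and calculate $P([w])$ to any precision (Theorem 4.2). The proof does not use Schanuel's conjecture, on which the decision procedure of Macintyre and Wilkie [9] rests. Allowing either $\sin(E)$ or $|E|$ makes the problem undecidable (Theorem 4.1).
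2. For *weighted* grammars, where in addition all constants are generic and every product starts with $c$, we prove a finiteness theorem. Up to equivalence and multiplication by monomials, only finitely many subexpressions occur in the strings of $[w]$. For a fixed grammar with finite expected derivation length, this gives an $\epsilon$-approximation in time $f(w)\log^{O(1)}(1/\epsilon)$ (Theorem 4.9).
3. For *guarded* grammars, which are weighted and divide only by sums $(E+c)$, we calculate $P([w])$ exactly (Theorem 4.8). This class covers the linear, polynomial and rational grammars of [1]. It allows arbitrary nesting of all four operators, $\exp$ and $\sin$.

The unrestricted four-operator grammar, which also derives strings such as $x-x$, is covered only by the first result. Appendix C shows that the exact result fails if either the coefficients or the shifts in divisors are dropped.

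Section 2 collects two facts about PCFGs, and Section 3 defines the three classes of grammars. Section 4 presents the algorithms, and Section 5 concludes. The two bounds behind the finiteness theorem are proved in Appendices A and B.

## 2. Probabilistic context-free grammars

We use the definitions of PCFGs and parse trees from [1]. All rule probabilities are positive rationals. A grammar may be ambiguous or inconsistent, and may have null rules and cycles. The *length* of a derivation or parse tree is its number of rule applications. Table 1 lists the notation.

| Symbol | Meaning |
|---|---|
| $G$, $A$ | a PCFG and a non-terminal |
| $u,v,w$ | strings, or the terms that represent them |
| $p,q,r,s,t$ | terms (Definition 3.3) |
| $\theta,\eta$ | real values of the generic constants |
| $x^a$ | the monomial $x_1^{a_1}\cdots x_n^{a_n}$, for $a\in\mathbb Z^n$ |
| $\lvert a\rvert$ | the maximum norm of $a$ |
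| $\Phi(w)$ | the family of functions described by $w$ |

*Table 1: Notation.*

To calculate an algebraic number *exactly* means to output its minimal polynomial and an isolating interval. We repeatedly use Tarski's theorem that quantifiers can be effectively eliminated over the ordered field $\mathbb R$ [10]. The next two lemmas are standard; see [8, 11] for the first.

**Lemma 2.1.** *Suppose that every parse tree of $G$, with any non-terminal at its root, has a summary in a given finite set. Suppose that a given function determines this summary from the root rule and the summaries of the subtrees. Then the total probability $z_{A,\sigma}$ of the trees with root $A$ and summary $\sigma$ is algebraic and can be calculated exactly.*

*Proof.* We have
$$z_{A,\sigma}=\sum P(\rho)\,z_{A_1,\sigma_1}\cdots z_{A_k,\sigma_k}.\tag{1}$$
The sum runs over the rules $\rho$ for $A$, with non-terminals $A_1,\dots,A_k$ on the right, and over the summaries $\sigma_j$ that produce $\sigma$. Iterating (1) from zero gives the probabilities of the trees of bounded height. Hence $z$ is the least non-negative solution. This is a first-order definition of $z$ with rational coefficients, so Tarski's theorem applies. ∎

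In particular, the total probability $Z$ of all complete derivations can be calculated exactly.

**Lemma 2.2.** *If the expected derivation length of $G$ is finite, the probability that the length exceeds $L$ is $O(e^{-\delta L})$ for some $\delta>0$.*

*Proof.* Let $\mu_A$ be the expected length of a derivation from a reachable non-terminal $A$. During a leftmost derivation, the sum of $\mu_A$ over the pending non-terminals has bounded increments. Until the derivation ends, it decreases by 1 in expectation at each step. Azuma's inequality gives the claim. ∎

## 3. Expression-generating grammars

### 3.1. Three restrictions of the universal grammar

With $n$ variables and the generic constant $c$, the universal grammar of [1] has the rules
$$
\begin{aligned}
E&\to E+F\ \mid\ E-F\ \mid\ F,\\
F&\to F\cdot T\ \mid\ F/T\ \mid\ T,\\
T&\to (E)\ \mid\ R\ \mid\ x_1\mid\dots\mid x_n\ \mid\ c\ \mid\ C,\\
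R&\to \sin(E)\ \mid\ \exp(E)\ \mid\ \lvert E\rvert,
\end{aligned}
$$
where $C$ derives the rational numbers, $\pi$ and $\ln 2$. A *call* is an application of $\exp$ or $\sin$.

**Definition 3.1.** A string is *shifted* if it can be derived after the rules for $R$ are replaced by
$$R\to\sin(E+c)\ \mid\ \exp(E+c).$$
It is *weighted* if it can be derived with the rules for $E$ and
$$F\to F\cdot T\ \mid\ F/T\ \mid\ c,\qquad T\to(E)\ \mid\ \exp(E)\ \mid\ \sin(E+c)\ \mid\ x_1\mid\dots\mid x_n\ \mid\ c .$$
It is *guarded* if the same holds with $F\to F/(E+c)$ in place of $F\to F/T$. The summand $c$ in $E+c$ is called a *shift*, and we allow it to stand anywhere in its sum.

A PCFG is shifted, weighted or guarded if all strings in its language are. Its own rules may have any form.

A weighted string needs no shift inside $\exp$, because the coefficient of the product absorbs it. The linear and polynomial grammars of [1] are guarded once their multiplication signs are written out. So is the rational grammar if its start rule is written $c\cdot(E)/(E)$, which changes no probability of an expression. Every function built from the variables and real numbers by the four operators, $\exp$ and $\sin$ is an instance of a guarded string.

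### 3.2. Expressions

Call an open set $\Omega\subseteq\mathbb C^N$ *large* if $\mathbb R^N\setminus\Omega$ has measure zero and $\Omega\cap U$ is non-empty and connected for every non-empty connected open $U$. Finite intersections of large sets are large. Removing the zeros of a non-zero holomorphic function from a large set leaves a large set. By induction, the set of complex points where a string without $|\cdot|$ can be evaluated is empty or large.

Let $\mathcal K$ be the field of functions that are holomorphic on a large subset of $\mathbb C^n$ and real at real points. Two functions are identified if they agree where both are defined. By connectedness, this happens as soon as their Taylor series agree at one point.

**Definition 3.2.** A real vector $\theta$ of values for the occurrences of $c$ in $w$ is *admissible* if $w$ can then be evaluated somewhere. It gives a function $w_\theta\in\mathcal K$. We put
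$$\Phi(w)=\{w_\theta:\theta\text{ admissible}\},\qquad u\sim v\iff\Phi(u)=\Phi(v),\qquad P([w])=\sum_{v\sim w}P(v).$$

Different occurrences of $c$ are independent. Replacing a subexpression by an equivalent one therefore preserves the family, and enlarging the family of a subexpression cannot shrink the whole family.

In [1], functions are compared together with their domains. The two conventions agree for strings without division. Section 4.4 proves the exact result under that convention for guarded four-operator grammars.

**Example 1.** The string $c\cdot(c+c\cdot x)\cdot(c+c\cdot x)$ does not describe all quadratics, since it misses $x^2+1$. It does after $c$ is added. All continued fractions
$$c+c/(c+c/(\cdots+c/(c+c\cdot x)))$$
with at least two divisions are equivalent: they describe the functions $(\alpha x+\beta)/(\gamma x+\delta)$.

### 3.3. Terms

We represent weighted strings by trees of the following kind.

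**Definition 3.3.** *Terms* are built from the leaves $m_a=c\cdot x^a$, $a\in\mathbb Z^n$, by the operations
$$s+t,\qquad s\cdot t,\qquad t^{-1}=c/t,\qquad \operatorname{Exp}t=c\cdot\exp(t+c),\qquad \operatorname{Sin}t=c\cdot\sin(t+c).$$
The *size* of $t$ is its number of nodes, and $\|t\|$ is the sum of the $\ell^1$-norms of the exponents of its leaves. A *divisor* is the argument of an inversion. A term is *guarded* if all its leaves have $a\ge0$ and all its divisors have $m_0$ as a summand.

The family of a term is closed under multiplication by real numbers, including $0$. So a weighted string becomes an equivalent term if we read $-$ as $+$, each variable as a leaf, $s/t$ as $s\cdot t^{-1}$, and calls as $\operatorname{Exp}$ and $\operatorname{Sin}$. Guarded strings give guarded terms. Conversely, every term can be written as a shifted string.

Up to $\sim$, sums and products are associative and commutative, and
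$$
\begin{gathered}
m_0t\sim t,\qquad m_am_b\sim m_{a+b},\qquad m_a^{-1}\sim m_{-a},\qquad m_a(s+t)\sim m_as+m_at,\\
(t^{-1})^{-1}\sim t,\qquad (st)^{-1}\sim s^{-1}t^{-1},\\
\operatorname{Exp}s\cdot\operatorname{Exp}t\sim\operatorname{Exp}(s+t),\qquad(\operatorname{Exp}t)^{-1}\sim\operatorname{Exp}t .
\end{gathered}\tag{2}
$$

Every family $\Phi(t)$ contains a monomial $x^{e(t)}$. We take $e(m_a)=a$, $e(s+t)=e(s)$, $e(st)=e(s)+e(t)$, $e(t^{-1})=-e(t)$, and $e=0$ for calls.

Finally, let $t$ be a subterm of $q$ that lies inside no argument of a call of $q$. Along the path from $t$ to the root, specialize the other summands to $0$ and the other factors to monomials. This shows that, for some $a$ and some sign,
$$x^a\,\Phi(t^{\pm1})\subseteq\Phi(q).\tag{3}$$

## 4. Probability of generating an expression

### 4.1. Undecidability with unshifted sines or absolute values

We first show why the rules for $R$ must be changed. As in [3], the sine is used to define the integers.

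**Theorem 4.1.** *Equivalence is undecidable for strings built from $x$, $c$, rational numbers and the four operators, together with either*

*(a) unshifted sines, or*

*(b) shifted sines and $|\cdot|$, where functions that agree almost everywhere are identified.*

*In both cases, no algorithm approximates $P([w])$ within $1/5$ from the input $(G,w)$.*

*Proof.* Solvability of polynomial equations in integers is undecidable [12]. The conditions $\tau\in2\pi\mathbb Z$ and $\tau(7-\tau)y^2=1$ force $\tau=2\pi$, and then $\xi$ is an integer exactly when $\xi\tau\in2\pi\mathbb Z$. By naming intermediate results and copying unknowns, we turn a given equation into $k$ constraints on real unknowns $a_1,\dots,a_D$. Each constraint has one of three forms:

- a solvable linear equation with rational coefficients;
- $(a_l,a_{l+1},a_{l+2},a_{l+3})=(\alpha\beta,\beta,\alpha,1)$ for some $\alpha,\beta$;
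- $a_l\in2\pi\mathbb Z$.

Let $V_a=x^{D+1}+\sum_{l=1}^D a_lx^l$, and let the string $U_0$ describe all the $V_a$. If constraint $j$ has one of the first two forms, let $U_j$ describe the $V_a$ that satisfy it. For this we use a linear parametrization or the summand $x^l(c+x)(c+x^2)$. For the third form, let $U_j$ describe all $V_a+a_l$, using the summand $c\cdot(x^l+1)$. Put
$$v=(x+\dots+x^k)\sin(U_0)-\sum_{j=1}^kx^j\sin(U_j).$$

Fix the constants, and write $U_j=V_j+b_j$ with $V_j(0)=0$. The functions $e^{iV}$, for distinct real polynomials $V$ without constant term, are linearly independent over $\mathbb C[x]$. All $V_j$ are monic, so the coefficient of $e^{iV_0}$ in $2iv$ is
$$\sum_jx^j-\sum_{j:\,V_j=V_0}x^je^{ib_j}.$$
Thus $v$ vanishes if and only if $V_j=V_0$ and $b_j\in2\pi\mathbb Z$ for all $j$. So the constraints are solvable exactly when $0\in\Phi(v)$, that is, when $c\cdot(v)\sim(v)/c$.

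For (b), let $\chi=(x+|x|)/(2x)$ and replace each $\sin(U_j)$ by $\sin(\chi U_j+(1-\chi)x+c)$. Vanishing for $x<0$ forces all the shifts to agree modulo $2\pi$. The preceding argument then applies for $x>0$.

As in [1], consider the grammar that derives $c\cdot(v)$ and $(v)/c$ with probability $1/2$ each. The probability of $[c\cdot(v)]$ is $1$ if the constraints are solvable and $1/2$ otherwise. ∎

### 4.2. Shifted grammars

A shift lets us prescribe the value of a call at any one point. This reduces the comparison of two families to real algebra. Comparing models through Taylor coefficients goes back to work on identifiability [13], and the test with chains of ideals below is the one used for invariants of polynomial differential equations [14].

**Theorem 4.2.** *For shifted strings $u$ and $v$, it is decidable whether $\Phi(u)\subseteq\Phi(v)$. There is an algorithm that, given a shifted PCFG, a shifted string $w$ and a rational $\epsilon>0$, calculates $P([w])$ within $\epsilon$.*

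*Proof.* We first assume that $\pi$ and $\ln2$ do not occur.

*States.* The *state variables* of $u$ are $x_1,\dots,x_n$, the generic constants other than the shifts, and the following new variables:

- for each call $\exp(t+c)$, a variable $y$ for its value;
- for each call $\sin(t+c)$, variables $y$ and $z$ for the sine and cosine of its argument;
- for each division by $t$, a variable $h$ for $1/t$.

The value of each subexpression $t$, leaving out the shift if it is a call argument, is a polynomial $Q_t$ in the state variables inside it. If $u_\theta$ can be evaluated at a real point $x$, let $\sigma(\theta,x)$ be the vector of their values.

The set $S_u$ of all these vectors is defined by the conditions
$$y>0,\qquad y^2+z^2=1,\qquad hQ_t=1$$
for exponentials, sines and divisions, respectively. These conditions are clearly necessary. Conversely, given a solution, choose the shifts from the innermost call outwards so that each call has the prescribed values. Hence $S_u$ is semialgebraic.

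*Identical vanishing.* Define derivations $D_1,\dots,D_n$ on the polynomials in the state variables. They act on $x$ as partial derivatives and annihilate the generic constants. For the three kinds of new variables, put recursively
$$D_iy=y\,D_iQ_t;\qquad D_iy=z\,D_iQ_t,\quad D_iz=-y\,D_iQ_t;\qquad D_ih=-h^2D_iQ_t.$$
Then $\partial_i\big(g(\sigma(\theta,x))\big)=(D_ig)(\sigma(\theta,x))$ for every polynomial $g$.

Let $I_N$ be the ideal generated by the iterated derivatives of $g$ of order at most $N$. By Hilbert's basis theorem, $I_{N+1}=I_N$ for some $N$, which can be found with Gröbner bases. This ideal is closed under all $D_i$. Let $\mathrm{Van}_g$ be the formula saying that its generators vanish. It holds at $\sigma(\theta,x_0)$ if and only if all Taylor coefficients of $g(\sigma(\theta,\cdot))$ at $x_0$ are zero, that is, if and only if this function is $0$ in $\mathcal K$.

*Inclusion.* Apply this construction to the string $u-(v)$. Let $W$ be the set of $\sigma\in S_u$ for which no $\sigma'\in S_v$ with the same $x$ satisfies $\mathrm{Van}_{Q_u-Q_v}(\sigma,\sigma')$. By quantifier elimination, $W$ is a finite union of sets
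$$\{g=0,\ g_1>0,\dots,g_l>0\}.$$
We claim that $\Phi(u)\not\subseteq\Phi(v)$ if and only if one of these sets contains a point that satisfies its $\mathrm{Van}_g$.

Suppose $u_\theta\notin\Phi(v)$. Then $\sigma(\theta,x)\in W$ wherever it is defined. One of the sets therefore contains $\sigma(\theta,x)$ for a set of $x$ of positive measure. So $g(\sigma(\theta,\cdot))$ vanishes identically, and $\mathrm{Van}_g$ holds at those points.

Conversely, suppose that $\sigma(\theta,x_0)$ lies in one of the sets and satisfies $\mathrm{Van}_g$. Then $\sigma(\theta,x)\in W$ for all $x$ near $x_0$. If $u_\theta=v_\eta$, we can choose such an $x$ at which $v_\eta$ can be evaluated. This contradicts the definition of $W$.

The claim and Tarski's theorem decide inclusion.

If $\pi$ and $\ln2$ occur, we work over the field $\mathbb Q(\pi,\ln2)$. The ideal of polynomial relations between these two numbers is finitely generated (conjecturally it is zero). With its generators built into the algorithm, equality in the field is decidable, and signs are found numerically. The rest of the proof is unchanged.

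*Probability.* Calculate $Z$ by Lemma 2.1. Enumerate parse trees until their total probability exceeds $Z-\epsilon$, and add the probabilities of those whose strings are equivalent to $w$. ∎

### 4.3. Weighted grammars

Fix a term $w$. Call a term *relevant* if it is a subterm of some term equivalent to $w$. Relevance depends only on the equivalence class, and subterms of relevant terms are relevant. The following two bounds are proved in Appendices A and B.

**Theorem 4.3.** *There is a computable function $B(k)=O(2^kk!)$ such that, if the term $w$ has $k$ generic constants, every relevant term is equivalent to a term of size at most $B(k)$.*

The *degree* of a rational function is the larger of the total degrees of its numerator and denominator, in lowest terms. Put $H(w)=n+\|w\|$.

**Lemma 4.4.** *Let $u\sim w$ be terms, and let $q$ be $u$ or the argument of a call in $u$. Every rational function in $\Phi(q)$ has degree at most $H(w)$.*

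Lemma 4.4 bounds the exponents in two situations.

- If a call with argument $s$ is relevant and $x^a\in\Phi(s)$, then $|a|\le H(w)$.
- If $s+t$ is relevant, $x^a\in\Phi(s)$ and $x^b\in\Phi(t)$, then $|a-b|\le H(w)$.

For the second, take the nearest enclosing call argument, or the whole term. By (3), its family contains a monomial multiple of $(x^a+x^b)^{\pm1}$, which has degree at least $|a-b|$.

Let $\mathcal T$ be the finite set of terms $r$ with $e(r)=0$, size at most $3B(k)$, and leaf exponents of norm at most $H(w)$. Let $H$ be the maximum of $H(w)$ and all $H(r)$ for $r\in\mathcal T$. A *label* of a term $t$ is a pair $(r,a)\in\mathcal T\times\mathbb Z^n$ with $t\sim m_ar$.

**Theorem 4.5.** *Every relevant term has a label. Moreover, a finite table computable from $w$ performs the following tasks, using only addition, subtraction and comparison of exponents.*

*(a) Given labels of the operands of an operation, it returns a label of the result or correctly reports that the result is not relevant. The norm of the new exponent is at most $H$ plus the sum of the old norms.*

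*(b) It recognizes the labels of $w$.*

*Proof.* A relevant term $t$ may be assumed to have size at most $B(k)$. With $\varphi\in\{\operatorname{Exp},\operatorname{Sin}\}$, define
$$
\begin{gathered}
m_a^\circ=m_0,\qquad(st)^\circ=s^\circ t^\circ,\qquad(s^{-1})^\circ=(s^\circ)^{-1},\\
(s+t)^\circ=s^\circ+m_{e(t)-e(s)}t^\circ,\qquad\varphi(s)^\circ=\varphi(m_{e(s)}s^\circ).
\end{gathered}
$$
By (2), $t\sim m_{e(t)}t^\circ$. The two bounds above show that $t^\circ\in\mathcal T$.

For labels $(r,a)$ and $(r',a')$, the results of the operations are equivalent to
$$m_{a+a'}\,[\,rr'\,],\qquad m_{-a}\,[\,r^{-1}],\qquad m_a\,[\,r+m_{a'-a}r'\,],\qquad m_0\,[\,\varphi(m_ar)\,].$$
The sum is not relevant if $|a'-a|>H$, and the call is not relevant if $|a|>H$. This leaves finitely many bracketed terms.

Each bracketed term has the function $1$ in its family. If it has a label $(r'',b)$, then $x^{-b}\in\Phi(r'')$, so $|b|\le H$ by Lemma 4.4 applied to $r''$. Theorem 4.2 therefore lets us find a label of each bracketed term or establish that it has none. In the latter case the result has no label either, and is not relevant.

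Finally, a label $(r,a)$ of $w$ has $x^a\in\Phi(w)$ and hence $|a|\le H$. Theorem 4.2 finds all such labels. ∎

A non-terminal of $G$ may derive a fragment that is not a subexpression. We handle this by rewriting fragments, using the bound on unmatched brackets familiar from Knuth's work [15].

Add a start rule that encloses the whole string in brackets. Read $-$ as $+$, and replace $c$ and the variables by their labels. Let $\langle$ denote any of the opening tokens "$($", "$\exp($" and "$\sin($". Let $\circ$ and $\circ'$ denote multiplication or division. Apply the following rules to labels $\ell,\ell'$, calculating the new label $\ell''$ from the table.

1. Replace $\langle\,\ell\,)$ by a label of $\ell$, $\operatorname{Exp}\ell$ or $\operatorname{Sin}\ell$, according to the opening token.
2. Replace $\circ\,\ell\circ'\ell'$ by $\cdot\,\ell''$, where $\ell''$ labels $\ell^{\pm1}\ell'^{\pm1}$ with the signs given by $\circ$ and $\circ'$.
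3. Replace $\ell\circ\ell'$ by $\ell''$ if it follows $+$ or an opening token.
4. Replace $\ell+\ell'$ by $\ell''$ if it follows $+$ or an opening token, and precedes $+$ or a closing bracket.

The *summary* of a parse tree is defined recursively. Substitute the summaries of the subtrees into the root rule, and apply rules 1–4 in a fixed order until none applies. The summary is $\bot$ if a subtree has summary $\bot$ or the table reports an irrelevant term.

**Lemma 4.6.** *Let $G$ be weighted. A complete parse tree derives a string equivalent to $w$ if and only if its summary is a label of $w$. Summaries of subtrees of complete parse trees have at most $\kappa$ symbols, where $\kappa$ is computable from $G$ alone.*

*Proof.* Carry out the rules on terms as well as on labels. In any well-formed context, they only regroup sums and products. So every label that occurs belongs to a subterm of a term equivalent to the whole string. If the string is equivalent to $w$, all these subterms are relevant and $\bot$ never arises.

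Consider a fragment to which no rule applies. In a stretch without brackets, rules 2 and 3 force every operator between two labels, except possibly the first, to be $+$. By rule 4 the stretch has at most four labels, and so at most nine symbols.

The fragment has no matched pair of brackets. Inside an innermost pair, rules 3 and 4 would leave a single label, and rule 1 would apply. In particular, the summary of a complete tree is $\bot$ or one label of its string. This proves the first claim.

For each non-terminal $A$ that occurs in a complete tree, find terminal strings $\alpha,\beta$ such that the start symbol derives $\alpha A\beta$. Every unmatched bracket in a string derived from $A$ is matched in $\alpha$ or $\beta$. The number of such brackets is therefore bounded, which gives $\kappa$. ∎

If the string is guarded, the regrouped terms in this proof are guarded too.

#### 4.3.1. Exact calculation for guarded grammars

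**Lemma 4.7.** *Let $t$ be a subterm of a guarded term equivalent to $w$. If $x^b\in\Phi(t)$ and $b\ge0$, then $|b|\le2H$. Every label $(r,a)$ of $t$ satisfies $|a|\le3H$.*

*Proof.* The family of a guarded term contains a monomial with non-negative exponent. This follows by induction, since guarded inversions and calls contain $1$.

Let $q$ be the smallest subterm containing $t$ that is a divisor, a call argument, or the whole term. Every monomial in $\Phi(q)$ has an exponent of norm at most $2H$. In the last two cases this follows from Lemma 4.4. If $q$ is a divisor with label $(r',a')$, then $1\in\Phi(q)$ gives $|a'|\le H$, and the monomials in $\Phi(r')$ have exponents of norm at most $H$.

Only sums and products lie between $t$ and $q$. Hence $x^{b'}\Phi(t)\subseteq\Phi(q)$ for some $b'\ge0$, and $|b|\le|b+b'|\le2H$. Finally, $x^{b-a}\in\Phi(r)$ gives $|a|\le3H$. ∎

**Theorem 4.8.** *For every guarded PCFG $G$ and guarded string $w$, the probability $P([w])$ is an algebraic number. There is an algorithm that calculates it exactly from $G$ and $w$.*

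*Proof.* Replace a summary by $\bot$ whenever it has more than $\kappa$ symbols or contains a label $(r,a)$ with $|a|>3H$. By Lemmas 4.6 and 4.7, this affects no complete tree whose string is equivalent to $w$. Finitely many summaries remain. With $S$ the start symbol,
$$P([w])=\sum_{\ell\text{ a label of }w}z_{S,\ell},$$
where $z$ is the least non-negative solution of (1). Lemma 2.1 completes the proof. ∎

In particular, for guarded grammars we can decide whether two expressions have the same probability, and whether a probability exceeds a given rational number.

#### 4.3.2. Approximation for weighted grammars

Without shifts in divisors, the exponents in the labels are unbounded. However, trees of length at most $L$ have only polynomially many summaries, although they can derive exponentially many strings.

**Theorem 4.9.** *Fix a weighted PCFG $G$ with finite expected derivation length. Given a weighted string $w$ and an integer $b\ge1$, the probability $P([w])$ can be calculated within $2^{-b}$ in deterministic time $f(w)\,b^{\gamma}$. Here $f$ is computable and $\gamma$ depends only on $G$.*

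*Proof.* Construct the table of Theorem 4.5. By Lemma 2.2, it suffices to count trees of length at most $L=O(b)$. Such a tree has $O(L)$ terminals, and its summary takes $O(L)$ table operations. All its labels therefore have exponents of norm $O(HL)$. Discarding summaries longer than $\kappa$ leaves at most $\big(|\mathcal T|\cdot O(HL)^n\big)^\kappa$ possibilities.

For $j=1,\dots,L$, calculate the total probability of the trees of length $j$ with each root and each summary. This uses (1), restricted to subtrees whose lengths add up to $j-1$. The rules of $G$ are fixed, so the work is polynomial in $L$ and the number of summaries. All probabilities are rationals with $O(L)$ bits. By Lemma 4.6, adding the entries for the start symbol and the labels of $w$ gives the approximation. ∎

### 4.4. A note on removable singularities

Write $u\approx v$ if $u$ and $v$ describe the same set of partial functions. Each function is taken on the possibly empty set of real points where the string can be evaluated. This is the relation of [1], and it implies $u\sim v$.

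**Theorem 4.10.** *If $G$ and $w$ are guarded and contain no calls, Theorem 4.8 also holds with $\approx$ in place of $\sim$.*

*Proof.* For such strings, $\approx$ is decidable by Tarski's theorem. It is preserved by the translation into terms, by regrouping, and by substitution. It is enough to compute a finite set of terms that represents, up to $\approx$, every subterm of every guarded call-free $u\approx w$. These terms, together with those for $c$ and the variables, can then serve as labels in the preceding construction.

Call a divisor *proper* if its family contains a non-constant function. We claim that $u$ has at most $h=\operatorname{size}(w)\cdot\|w\|$ proper divisors.

Choose two points such that, for almost all $\theta$, the term $u$ is defined at both and each proper divisor takes different values there. Let $\Lambda$ be the line through them. Order the proper divisors so that inner ones come first.

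Suppose that, for some $\theta$, the first $j$ proper divisors are defined on respective disjoint compact segments of $\Lambda$ and have opposite signs at their ends. This is an open condition on $\theta$. We may thus assume that the next divisor is a non-constant rational function on $\Lambda$. Choose a further disjoint segment on which it is defined and has different values at the ends. Adjust its shift to make these values opposite in sign. This shift occurs in no earlier divisor.

After the last step, perturb $\theta$ once more. The resulting partial function is defined somewhere on $\Lambda$, and is undefined at a different point of $\Lambda$ for each proper divisor. On the other hand, suppose that a function described by $w$ is defined somewhere on $\Lambda$. Each of its divisors then has at most $\|w\|$ zeros there, so it is undefined at no more than $h$ points of $\Lambda$. This proves the claim.

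By (3), and because divisors contain $1$, all divisors inside an improper divisor are improper. So the inverse of an improper divisor describes only total constant functions and the empty function. Replacing it by $m_0$ affects only the presence of the empty function. That function is present exactly when a term has an inversion, and can be restored by a final factor $m_0^{-1}$.

It remains to shorten a subterm $t$ with at most $h$ inversions. We use induction on their number. If there are none, $t$ is a polynomial term, and its support lies in $[0,2H]^n$ by Lemma 4.7. Lemma A.2 gives an equivalent polynomial term of bounded size with exponents in that box. For such terms $\sim$ and $\approx$ agree.

Otherwise, descend from the root of $t$ towards its inversions. Stop at the first inversion, or at the first node both of whose children contain one. The children of this node have fewer inversions, so induction applies to them. Every step above the node adds or multiplies by a polynomial term.

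Drop the factors that describe only constants. Each remaining factor raises the degree of a non-negative monomial in the family, so there are at most $2nH$ of them. Merge consecutive additions, and shorten the polynomial terms as before. The size and the exponents of the result are computably bounded. ∎

## 5. Conclusion

Whether the probability of an expression can be calculated depends on where its grammar places generic constants. In the absence of absolute values, shifts in $\exp$ and $\sin$ make the probability computable. For a fixed weighted grammar with finite expected derivation length, the running time is polynomial in the number of digits. For guarded grammars, the probability is algebraic and can be calculated exactly.

Two questions remain. The first is practical. Our table is built by exhaustive search and quantifier elimination, so $f(w)$ is very large, and we have not implemented the algorithms. A polynomial bound in Theorem 4.3 would be a first improvement. The second is whether the results extend to logarithms and roots, for which the Taylor series at one point no longer determines the real function.

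## Appendix A. Bounding the size of a term

We measure a term by the generic rank of its Jacobian, the quantity estimated numerically in [7]. We show that only a few kinds of operations can leave this rank unchanged, and that long sequences of them collapse.

### A.1. Dimension

A term is a holomorphic function of $(\theta,x)$ on a large set. Hence any polynomial in its values and derivatives at several points $x$ either vanishes identically or is non-zero almost everywhere. In particular, almost all $\theta$ are admissible and give $t_\theta\ne0$.

Linear dependence of functions is expressed by determinants of their values. So if $t_\theta$ lies in a fixed finite-dimensional space for a set of $\theta$ of positive measure, then all of $\Phi(t)$ does.

Let $J_t(\theta)\subset\mathcal K$ be the real span of the derivatives of $t_\theta$ with respect to the generic constants. The *dimension* $d(t)$ is the maximum of $\dim J_t(\theta)$. It is attained for almost all $\theta$.

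Multiplying a suitable subset of the constants by $\lambda\neq0$ multiplies $t_\theta$ by $\lambda$ and leaves $J_t(\theta)$ unchanged. We call this *scaling*. It preserves null sets, and differentiating in $\lambda$ gives $t_\theta\in J_t(\theta)$.

With $f=t_\theta$, $g=s_\eta$ and shift $\beta$, we have almost everywhere
$$
\begin{gathered}
J_{t+s}=J_t+J_s,\qquad J_{ts}=gJ_t+fJ_s,\qquad J_{t^{-1}}=f^{-2}J_t,\\
J_{\operatorname{Exp}t}=e^f(\mathbb R+J_t),\qquad J_{\operatorname{Sin}t}=\mathbb R\sin(f+\beta)+\cos(f+\beta)(\mathbb R+J_t).
\end{gathered}\tag{4}
$$
Thus a subterm never has larger dimension than the whole term, and $d(m_at^{\pm1})=d(t)$.

**Lemma A.1.** *If $\Phi(u)\subseteq\Phi(v)$, then $d(u)\le d(v)$.*

*Proof.* Suppose $d=d(u)>d(v)$. For $X=(X_1,\dots,X_d)\in(\mathbb R^n)^d$, put
$$\Psi_u(\theta,X)=\big(X,u_\theta(X_1),\dots,u_\theta(X_d)\big),$$
and define $\Psi_v$ likewise. The map $\Psi_v$ is nowhere a submersion, so its image is null by Sard's theorem. The map $\Psi_u$ is a submersion on some open box, so the preimage of that image is null in the box. But each $u_\theta$ equals some $v_\eta$. For every $\theta$ in the box, this preimage therefore contains almost all $X$. This contradicts Fubini's theorem. ∎

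### A.2. Polynomial terms

Call a sum *proper* if it is not equivalent to a leaf. In a proper sum $s+t$, the ratio $s_\eta/t_\theta$ is non-constant almost everywhere. Otherwise all members of both families would be multiples of one monomial.

A call is *proper* if its argument has a non-constant member. The argument is then non-constant almost everywhere. Improper calls are equivalent to $m_0$.

By (2), every term is equivalent to a product of *factors* $q^{\pm1}$, where each $q$ is a subterm that is a leaf, a sum or a call.

For non-constant $g\in\mathcal K$, each of the following families is linearly independent over $\mathbb R$:
$$
\frac1{g+\lambda},\quad e^{\lambda g},\quad\sin(\lambda g)\quad(\lambda>0);\qquad
\frac1{\sin(g+\beta)},\quad\tan(g+\beta),\quad\cot(g+\beta)\quad(0\le\beta<\pi).\tag{5}
$$
Indeed, the values of $g$ fill an interval, and the corresponding meromorphic functions of one variable have distinct poles or distinct frequencies.

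A *polynomial term* uses only leaves, sums and products. Its *support* is $\{a\}$ for $m_a$, the union of the supports for a sum, and their sumset for a product. Its family contains $\mathbb Rx^a$ for every $a$ in the support, and lies in the span of these monomials.

**Lemma A.2.** *If $\Phi(t)$ spans a space of finite dimension $N$, then $t$ is equivalent to a polynomial term with at most $2^{N-1}N!$ leaves. If $t$ is a polynomial term with non-negative exponents, the exponents can be kept non-negative.*

*Proof.* Every factor of $t$ has a finite-dimensional span. By (5), no factor is a proper call, the inverse of a proper call, or the inverse of a proper sum. So each factor is equivalent to a leaf or is a sum. Its summands then have finite-dimensional spans, and induction on size shows that $t$ is equivalent to a polynomial term.

We apply two reductions, each of which removes leaves and preserves non-negativity. First, if one operand of a product has a one-element support, delete it and multiply its monomial into the leaves of the other operand.

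The second is a crown reduction in the sense of [16]. Suppose that a sum has more summands than support elements. Take a minimal set $I$ of summands whose joint support $M$ has fewer than $|I|$ elements. Remove any one summand from $I$. By Hall's theorem, the others have distinct representatives in their supports, and these representatives exhaust $M$. Those summands already describe the whole span of $\{x^a:a\in M\}$, so the removed one is redundant.

When neither reduction applies, the term has at most $N$ summands. Each is a leaf or a product of two terms whose supports have at least two elements. Since $|M+M'|\ge|M|+|M'|-1$ in $\mathbb Z^n$, both supports have at most $N-1$ elements. The maximal number of leaves therefore satisfies $l(1)=1$ and $l(N)\le2N\,l(N-1)$. ∎

### A.3. Operations that preserve the dimension

**Lemma A.3.**

*(a) If $d(ts)=d(t)$, then $s\sim m_a\operatorname{Exp}p$ for some $a$ and some term $p$.*

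*(b) If $\operatorname{Sin}t$ is proper, then $d(\operatorname{Sin}t)>d(t)$.*

*(c) If a proper call $\operatorname{Exp}q$ occurs in $t$ with no call above it, then $d(\operatorname{Exp}t)>d(q)$.*

*Proof.* (a) For each factor $q^{\pm1}$ of $s$, Lemma A.1 gives $d(tq^{\pm1})=d(t)$. By (4),
$$J_q(\eta)/q_\eta\subseteq J_t(\theta)/t_\theta$$
almost everywhere. Fix a $\theta$ for which this holds for almost all $\eta$. The right side is then a fixed finite-dimensional space $V$.

Suppose $q$ is a proper sum whose summands have values $f_1$ and $f_2$. Scaling the second summand shows that $V$ contains $1/(f_1/f_2+\lambda)$ for all positive integers $\lambda$. Suppose instead that $q$ is a proper sine whose argument has value $f$. Then $V$ contains $\cot(f+\beta)$ for almost all $\beta$. Both contradict (5). So each factor is equivalent to a leaf or an exponential, and (2) gives the claim.

(b) Otherwise (4) gives $\tan(t_\theta+\beta)\in J_t(\theta)$ almost everywhere, contrary to (5).

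(c) By (2) and (3), $\Phi(m_a\operatorname{Exp}q)\subseteq\Phi(t)$ for some $a$. With $f=q_\theta$, Lemma A.1 and (4) give
$$d(\operatorname{Exp}t)\ge\dim\big(\mathbb R+x^ae^fJ_q(\theta)\big).$$
If $d(\operatorname{Exp}t)\le d(q)$, then $x^{-a}e^{-f}\in J_q(\theta)$ almost everywhere. Scaling puts $x^{-a}e^{-\lambda f}$ in the same space for all positive integers $\lambda$, contrary to (5). ∎

For a term $r$ and $j=0,1,2$, define
$$\mathfrak g_j(r)=\{h\in\mathcal K:\ h\,r_\theta^{\,j}\in J_r(\theta)\text{ for almost all }\theta\}.$$
These are real vector spaces of dimension at most $d(r)$. They describe the infinitesimal Möbius transformations $f\mapsto f+\epsilon hf^j$ that are tangent to the family.

**Lemma A.4.** *If $\mathfrak g_1(r)$ contains a non-constant function, then $\mathfrak g_0(r)=\mathfrak g_2(r)=0$. If $h\in\mathfrak g_0(r)$ and $k\in\mathfrak g_2(r)$, then $hk$ is constant.*

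*Proof.* Let $h\in\mathfrak g_i(r)$ and $k\in\mathfrak g_j(r)$ with $i\ne j$. We show that $hk\in\mathfrak g_{i+j-1}(r)$.

Take $\theta_0$ with $\dim J_r(\theta_0)=d(r)$. Near $\theta_0$, a fixed set of $d(r)$ partial derivatives is a basis of $J_r(\theta)$. Evaluate them at $d(r)$ suitable points and apply Cramer's rule. This gives analytic vector fields $\xi,\zeta$ near $\theta_0$ with
$$\xi r=hr^i,\qquad\zeta r=kr^j.$$
These equations hold for almost all nearby $\theta$, and hence for all by continuity. Since $h$ and $k$ do not depend on $\theta$,
$$[\xi,\zeta]\,r=(j-i)\,hk\,r^{i+j-1}.$$
At $\theta_0$ the left side lies in $J_r(\theta_0)$, as required.

Now let $k\in\mathfrak g_1(r)$, and let $h\ne0$ lie in $\mathfrak g_0(r)$ or $\mathfrak g_2(r)$. Then $h,hk,hk^2,\dots$ lie in one finite-dimensional space, so $k$ is constant. This proves the first claim. For the second, $hk\in\mathfrak g_1(r)$, so the first claim applies. ∎

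**Lemma A.5.** *Let $t$ be obtained from $r$ by a sequence of inversions, additions of terms and multiplications by terms. If $d(t)=d(r)=d$, then $t$ is equivalent to a term of size at most $\operatorname{size}(r)+C(d)$, where $C(d)=2^dd!+15$.*

*Proof.* For a term $p$, consider the operations
$$O_0^p(q)=q+p,\qquad O_1^p(q)=q\cdot\operatorname{Exp}p,\qquad O_2^p(q)=(q^{-1}+p)^{-1}.$$
Each is monotone with respect to inclusion of families, and $\Phi(q)\subseteq\Phi(O_j^p(q))$. Also $O_j^pO_j^{p'}(q)\sim O_j^{p+p'}(q)$.

Every step from $r$ to $t$ preserves the dimension. By Lemma A.3(a), each multiplier has the form $m_b\operatorname{Exp}p$. We move monomials and inversions outwards, using (2) and
$$m_aq+s\sim m_a\,O_0^{m_{-a}s}(q),\qquad m_aq^{-1}+s\sim m_a\big(O_2^{m_{-a}s}(q)\big)^{-1}.$$
This gives
$$t\sim m_a\big(O_{j_l}^{p_l}\cdots O_{j_1}^{p_1}(r)\big)^{\pm1}.$$

Let $O_j^p$ be any operation in this composition. The family of $O_j^p(r)$ contains that of $r$ and is contained in that of the composition. Hence $d(O_j^p(r))=d$ by Lemma A.1. By (4), $r_\theta^{\,j}J_p(\eta)\subseteq J_r(\theta)$ almost everywhere. Since $p_\eta\in J_p(\eta)$, we get $p_\eta\in\mathfrak g_j(r)$ for almost all $\eta$, and therefore
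$$\Phi(p)\subseteq\mathfrak g_j(r).$$

Delete the operations $O_1^p$ for which $p$ describes only constants, since they have no effect. If an operation of type 1 remains, Lemma A.4 shows that all operations have type 1. There are thus two cases.

*All operations have the same type $j$.* If there are any, merge them into one operation $O_j^p$. Then $\Phi(p)\subseteq\mathfrak g_j(r)$, so by Lemma A.2 we can take $\operatorname{size}(p)<2^dd!$. At most $2^dd!+5$ nodes are added to $r$.

*Types 0 and 2 both occur.* The spaces $\mathfrak g_0(r)$ and $\mathfrak g_2(r)$ then contain monomials. By Lemma A.4, they equal $\mathbb Rx^b$ and $\mathbb Rx^{-b}$ for some $b$. After merging neighbours, the operations alternate between $O_0^{m_b}$ and $O_2^{m_{-b}}$.

Write the members of each family as $x^bg$. On non-constant $g$, the two operations act by
$$g\mapsto g+\lambda\qquad\text{and}\qquad g\mapsto\frac g{1+\lambda g},\qquad\lambda\in\mathbb R.$$
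All their other outputs have constant $g$, and all constants are present after one operation of type 0.

Every matrix in $\mathrm{SL}_2(\mathbb R)$ is a product of four alternating upper and lower unitriangular matrices, starting with either kind. Indeed, three suffice when the appropriate off-diagonal entry is non-zero, and one more makes it non-zero. So four alternating operations produce the same family as any longer sequence. At most 15 nodes are added to $r$. ∎

### A.4. Proof of Theorem 4.3

Put $B(0)=0$ and $B(d)=2B(d-1)+2C(d)+2$. Then $B(d)=O(2^dd!)$. We show by induction that a term $t$ of dimension $d$ is equivalent to one of size at most $B(d)$.

Replace all improper calls by $m_0$. Starting at the root, move to a child of dimension $d$ for as long as there is one. We stop at a subterm $r$ that is a leaf or has only children of smaller dimension. By induction, $r$ is equivalent to a term of size at most $2B(d-1)+1$.

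All steps from $r$ back to the root preserve the dimension. By Lemma A.3(b), none is a sine. By Lemma A.3(c), at most one is an exponential. Applying Lemma A.5 below and above that exponential gives the bound $B(d)$.

Finally, let $t$ be a subterm of $u\sim w$. Then $d(t)\le d(u)=d(w)\le k$ by (4) and Lemma A.1. ∎

## Appendix B. Bounding the exponents

We use Ax's theorem [17, Theorem 3] in the differential field $\mathcal K[i]$, whose field of constants is $\mathbb C$.

**Theorem B.1 (Ax).** *If $y_1,\dots,y_m\in\mathcal K[i]$ are linearly independent over $\mathbb Q$ modulo $\mathbb C$, then*
$$\operatorname{trdeg}_{\mathbb C}\mathbb C(y_1,\dots,y_m,e^{y_1},\dots,e^{y_m})\ge m+\operatorname{rank}\big(\partial y_j/\partial x_l\big).$$

*Proof of Lemma 4.4.* Let $u=q_0,q_1,\dots,q_k=q$ be the chain of nested call arguments leading to $q$. Let $g_k\in\Phi(q)$ be rational. By (3), we can successively choose
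$$g_j=x^{a_j}\,\varphi_j(g_{j+1}+\beta_j)^{\pm1}\in\Phi(q_j),\qquad j=k-1,\dots,0.$$
Here $\varphi_j$ is $\exp$ or $\sin$, and $\beta_j$ is chosen so that the call is non-zero. Put $\hat g_{j+1}=g_{j+1}$ for an exponential and $\hat g_{j+1}=ig_{j+1}$ for a sine. Since $u\sim w$, we have $g_0=w_\theta$ for some $\theta$.

Let $y_1,y_2,\dots$ list the variables $x_1,\dots,x_n$ and the arguments of the calls in $w_\theta$, with the arguments of sines multiplied by $i$. Define
$$V=\mathbb C+\sum_j\mathbb Qy_j,\qquad\rho=\dim_{\mathbb Q}V/\mathbb C,\qquad\mathcal E=\mathbb C(e^{y_1},e^{y_2},\dots),\qquad\mathcal F=\mathcal E(x_1,\dots,x_n).$$
The value of every call in $w_\theta$ lies in $\mathcal E$. Hence $\mathcal F$ contains $g_0$ and $V$.

We have $\operatorname{trdeg}\mathcal E\le\rho$, while Theorem B.1 gives $\operatorname{trdeg}\mathcal F\ge\rho+n$. So $\operatorname{trdeg}\mathcal F=\rho+n$, and the variables are algebraically independent over $\mathcal E$. Each element of $\mathcal F$ therefore has a degree as a rational function of $x$ over $\mathcal E$. On $\mathbb R(x)$ this is the usual degree.

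The degree is subadditive under sums and products, unchanged by inversion, and zero on calls. Each leaf of $w$ contributes only to its innermost call argument, or to $g_0$ if there is none. Thus $g_0$ and all elements of $V$ have degree at most $n+\|w\|$.

It remains to prove that $\hat g_1,\dots,\hat g_k\in V$. Let $\nu$ be the dimension of their $\mathbb Q$-span modulo $V$, and let
$$\mathcal F'=\mathcal F(e^{\hat g_1},\dots,e^{\hat g_k}).$$
This field contains every $g_j$, so Theorem B.1 gives $\operatorname{trdeg}\mathcal F'\ge\rho+\nu+n$.

Suppose $g_j\in\mathcal F$, as is the case for $j=0$. Then $e^{\hat g_{j+1}}$ is algebraic over $\mathcal F$. If $\hat g_{j+1}\notin V$, extend it to a basis modulo $V$ chosen among the $\hat g_l$. The field $\mathcal F'$ is algebraic over the extension of $\mathcal F$ by the exponentials of the other $\nu-1$ basis elements. This gives $\operatorname{trdeg}\mathcal F'\le\rho+n+\nu-1$, a contradiction.

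Hence $\hat g_{j+1}\in V\subset\mathcal F$, and the induction continues. In particular, $g_k$ has degree at most $H(w)$. ∎

## Appendix C. Limits of exact calculation

**Example 2.** For a rational $0<p<1$, consider the weighted grammar
$$F\to F\cdot x_1\ [\tfrac p4]\ \mid\ F/x_1\ [\tfrac p4]\ \mid\ F\cdot x_2\ [\tfrac p4]\ \mid\ F/x_2\ [\tfrac p4]\ \mid\ c\ [1-p].$$
A string is equivalent to $c$ exactly when its exponents trace a closed walk in $\mathbb Z^2$. Therefore
$$P([c])=(1-p)\sum_{m\ge0}\binom{2m}m^2\Big(\frac p4\Big)^{2m}=(1-p)\,\frac{2K(p)}\pi,$$
where $K(p)$ is the complete elliptic integral of the first kind with modulus $p$. Schneider [18] proved that $K(p)/\pi$ is transcendental for algebraic $0<p<1$. So Theorem 4.8 fails without shifts in divisors.

Replacing multiplication and division by addition and subtraction gives the same probability. So the theorem also fails without generic coefficients.

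**Example 3.** For weighted grammars, even the question whether $P([c])=0$ is undecidable.

A *conjunctive grammar* has rules $A\to\alpha_1\,\&\cdots\&\,\alpha_m$. Such a rule derives a word when every $\alpha_j$ derives it. Jeż and Okhotin [19] proved that emptiness is undecidable for these grammars over a one-letter alphabet.

Take $x$ as the letter. Replace each rule by $A\to(\tilde\alpha_1+\dots+\tilde\alpha_m)$, where $\tilde\alpha=c\cdot X_1\cdots X_l$ for $\alpha=X_1\dots X_l$. A derived string is equivalent to some $c\cdot x^k$ exactly when, in each of its sums, all summands describe the same monomial. So $A$ derives a string equivalent to $c\cdot x^k$ if and only if it derives the word $x^k$ in the conjunctive grammar.

Add a new start symbol with rules $S'\to S'/x\mid c\cdot S$, and choose any positive probabilities. Then $P([c])>0$ if and only if the conjunctive language is non-empty.

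Finally, give each old non-terminal the extra rule $A\to(c+c\cdot x)$ with probability close to 1. This makes the expected derivation length finite and adds no string to $[c]$. Thus the approximation in Theorem 4.9 cannot be replaced by an exact algorithm for all such grammars.

## References

[1] U. Primožič, L. Todorovski, M. Petković, P(Expression|Grammar): Probability of deriving an algebraic expression with a probabilistic context-free grammar, arXiv:2212.00751 (2022).

[2] J. Brence, L. Todorovski, S. Džeroski, Probabilistic grammars for equation discovery, Knowledge-Based Systems 224 (2021) 107077.

[3] D. Richardson, Some undecidable problems involving elementary functions of a real variable, J. Symbolic Logic 33 (1968) 514–520.

[4] D. J. Bartlett, H. Desmond, P. G. Ferreira, Exhaustive symbolic regression, arXiv:2211.11461 (2022).

[5] G. Kronberger et al., The inefficiency of genetic programming for symbolic regression, arXiv:2404.17292 (2024).

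[6] G. Morales, A. Ekárt, Exhaustive canonical skeletons generation: A formal dataset for decomposable symbolic regression, arXiv:2610.20108 (2026).

[7] G. Kronberger, Local optimization often is ill-conditioned in genetic programming for symbolic regression, arXiv:2209.00942 (2022).

[8] K. Etessami, A. Stewart, M. Yannakakis, Stochastic context-free grammars, regular languages, and Newton's method, arXiv:1302.6411 (2013).

[9] A. Macintyre, A. J. Wilkie, On the decidability of the real exponential field, in: Kreiseliana, A K Peters, 1996, pp. 441–467.

[10] A. Tarski, A Decision Method for Elementary Algebra and Geometry, University of California Press, 1951.

[11] K. Etessami, M. Yannakakis, Recursive Markov chains, stochastic grammars, and monotone systems of nonlinear equations, J. ACM 56 (2009), Article 1.

[12] Yu. Matiyasevich, Hilbert's Tenth Problem, MIT Press, 1993.

[13] H. Pohjanpalo, System identifiability based on the power series expansion of the solution, Math. Biosci. 41 (1978) 21–33.

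[14] J. Liu, N. Zhan, H. Zhao, Computing semi-algebraic invariants for polynomial dynamical systems, in: Proc. EMSOFT 2011, pp. 97–106.

[15] D. E. Knuth, A characterization of parenthesis languages, Information and Control 11 (1967) 269–289.

[16] B. Chor, M. Fellows, D. Juedes, Linear kernels in linear time, or how to save $k$ colors in $O(n^2)$ steps, in: Proc. WG 2004, pp. 257–269.

[17] J. Ax, On Schanuel's conjectures, Ann. of Math. 93 (1971) 252–268.

[18] Th. Schneider, Arithmetische Untersuchungen elliptischer Integrale, Math. Ann. 113 (1937) 1–13.

[19] A. Jeż, A. Okhotin, Conjunctive grammars over a unary alphabet: Undecidability and unbounded growth, Theory Comput. Syst. 46 (2010) 27–58.
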